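# Cyclic SVRG with Averaged Control Vectors: Faster Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG corrects each stochastic gradient using a control vector, usually the iterate at which the epoch starts. Malinovsky, Sailanbayev and Richtárik (2021) proved that with this choice Cyclic SVRG needs $\mathcal O(\kappa^{3/2}\log\frac1\varepsilon)$ epochs, where $\kappa$ is the condition number. We ask how far this can be improved by changing only the stepsize and the control vector. First, we show that a slow moving average of the inner iterates replaces $\kappa^{3/2}$ by $\kappa^{2/3}+\kappa/n$, for every ordering of the $n$ data points. On convex problems it improves the rate from $1/T$ to $T^{-3/2}+1/(nT)$. Second, we prove that $\kappa^{2/3}+\kappa/n$ is optimal among all constant stepsizes and all time-invariant linear filters of the epoch averages, including those with negative weights or infinite memory. Third, we show that rules built from epoch endpoints, even adaptive ones, have optimal complexity $\Theta(\kappa)$. Finally, using the minimizer itself as the control vector also costs $\Omega(\kappa)$ epochs, so a lagging control vector can be polynomially better than the one with zero variance at the optimum.

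## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{j=0}^{n-1}f_j(x),\tag{1}$$

where $f_j$ is the smooth convex loss on one data point. Implementations usually process the data in epochs that visit every point once. The order may be redrawn in each epoch, shuffled once, or fixed in advance.

**Variance reduction without replacement.** Malinovsky et al. (2021) analyzed SVRG (Johnson & Zhang, 2013) under all three orderings. For Cyclic SVRG they obtained $\mathcal O(\kappa^{3/2}\log\frac1\varepsilon)$ epochs, and the rate $\mathcal O(1/T)$ without strong convexity. The complexity $\mathcal O(\kappa\log\frac1\varepsilon)$ of gradient descent is attained in cyclic order by DIAG (Mokhtari et al., 2018), Prox-DFinito (Huang et al., 2021) and the SVRG variant of Medyakov et al. (2025). We know of no better guarantee for the SVRG inner loop under a worst-case order. Among all deterministic methods, accelerated gradient descent is optimal, with $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ passes (Woodworth & Srebro, 2016).

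**The choice of control vector.** Malinovsky et al. view SVRG as an incremental method applied to linear perturbations of (1). The perturbation is set by a control vector $y_t$, whose purpose is to shrink the variance at the optimum. Their RR-VR method refreshes $y_t$ only with probability $p$. Under sampling with replacement, averaged control vectors are common (Shang, 2017). The update we use is essentially the snapshot update of MiG (Zhou et al., 2018). MiG, however, samples independently and evaluates its inner gradients at a mixture of the iterate and the snapshot. We leave the inner loop unchanged.

**Lower bounds.** The survey of Emmanouilidis (2027, §3.6) reports no lower bound specific to shuffled variance reduction. We borrow two ideas from elsewhere. One is to bound the rate of a time-invariant method through complex analysis, as Ugrinovskii et al. (2023) and Wu et al. (2024) do for full-gradient methods. The other is that slowly turning projections rotate a vector with little loss of norm, which Evron et al. (2022) use in lower bounds for cyclic orders.

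## 2 Contributions

We determine the best rate of Cyclic SVRG for two classes of control vectors. Table 1 summarizes the results.

⋄ **Strongly convex case.** An averaged control vector gives $\mathcal O((\kappa^{2/3}+\kappa/n)\log\frac\kappa\varepsilon)$ epochs for every sequence of permutations (Theorem 1).

⋄ **Convex case.** The same method has the rate $\mathcal O(T^{-3/2}+1/(nT))$ (Theorem 2).

⋄ **Limits of endpoint rules.** If $y_t$ is any affine combination of epoch endpoints, then $\Omega(\kappa)$ epochs are necessary (Theorem 3). The same holds for $y_t=x_*$ (Proposition 1).

⋄ **Optimality of the exponent 2/3.** No time-invariant linear filter of the epoch averages improves on Theorem 1 (Theorem 4). The hard problems are quadratics in dimension at most six.

**Table 1.** Epoch complexity under a worst-case cyclic order, omitting logarithms. A dagger marks results that assume each $f_j$ is strongly convex.

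| Method | Upper bound | Lower bound | Memory | Citation |
|---|---|---|---|---|
| Cyclic SVRG | $\kappa^{3/2}$ | – | $d$ | Malinovsky et al. |
| DIAG†, Prox-DFinito† | $\kappa$ | – | $nd$ | Mokhtari et al.; Huang et al. |
| No-full-gradient SVRG† | $\kappa$ | – | $d$ | Medyakov et al. |
| SVRG, best endpoint rule | $\kappa$ | $\kappa$ | $d$ | this paper |
| SVRG, best stationary averaging rule | $\kappa^{2/3}+\kappa/n$ | $\kappa^{2/3}+\kappa/n$ | $d$ | this paper |

## 3 Description of Algorithms

All methods start from $y_0=x_0$. Given a permutation $\pi$ and a stepsize $\gamma$, epoch $t$ sets $x_t^0=x_t$ and computes

$$x_t^{j+1}=x_t^j-\gamma\big(\nabla f_{\pi_j}(x_t^j)-\nabla f_{\pi_j}(y_t)+\nabla f(y_t)\big),\qquad j=0,\dots,n-1.\tag{2}$$

Its endpoint is $x_{t+1}=x_t^n$ and its average is $\bar x_t=\frac1n\sum_{j=0}^{n-1}x_t^j$. The *cyclic order* is $\pi_j=j$ in every epoch.

### 3.1 Endpoint rules

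An *endpoint rule* chooses $y_t$ in the affine hull of $x_0,\dots,x_t$. The choice may be random or adaptive, and may use full knowledge of the problem. Both updates of Malinovsky et al. have this form: $y_t=x_t$, and the coin flip of RR-VR with any probability.

### 3.2 Stationary averaging rules

> **Algorithm 1: SVRG with an averaged control vector**
>
> **Input:** stepsize $\gamma>0$, weight $p\in(0,1)$, $y_0=x_0$.
>
> **For** $t=0,1,\dots,T-1$:
> 1. Take any permutation $\pi$ and run (2).
> 2. Set $y_{t+1}=(1-p)y_t+p\bar x_t$.

More generally, a *stationary averaging rule* has the form

$$y_t=x_0+\sum_{k=1}^t c_k(\bar x_{t-k}-x_0).\tag{3}$$

The real coefficients $c_k$ may depend on $n$, $\gamma$ and the constants $L,\mu$ below. We impose no sign or summability condition. Algorithm 1 corresponds to $c_k=p(1-p)^{k-1}$.

## 4 Assumptions and Notation

**Assumption 1.** Each $f_j$ is convex and $L$-smooth, and $f$ has a minimizer $x_*$.

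**Assumption 2.** The function $f$ is $\mu$-strongly convex.

These are the assumptions under which Malinovsky et al. analyze Cyclic SVRG. We call a problem *admissible* if it satisfies both. We write

$$\kappa=L/\mu,\qquad h=\gamma n,\qquad H=\gamma nL,$$

and $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A bar denotes an average over $j=0,\dots,n-1$. Progress is measured by

$$\delta_t=f(y_t)-f(x_*),\qquad S_t=\|x_t-x_*\|^2+\|x_t-y_t\|^2.$$

## 5 Large Stepsizes via Slowly Changing Perturbations

Following Malinovsky et al., we regard (2) as an incremental pass over the linearly perturbed functions

$$\tilde f_j(x)=f(y_t)+\langle\nabla f(y_t),x-y_t\rangle+D_{f_{\pi_j}}(x,y_t).\tag{4}$$

They average to $f$, and they all have the same value and gradient at $y_t$.

In any order, a pass controls the average of the values $\tilde f_j(x_t^j)$. The difficulty is that each function is evaluated at its own point, and these points can be far apart when $H\gg1$. Moving $y_t$ a fraction $p$ of the way toward $\bar x_t$ gains an amount of first order in $p$. The disagreement between the points enters only at second order. The following lemma makes this precise.

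**Lemma 1.** Let Assumption 1 hold, let $\gamma\le\frac1{16L}$, and let $0<p\le\frac1{48\max\{1,H^2\}}$. For every permutation, an epoch of Algorithm 1 satisfies

$$\frac{\delta_{t+1}}p+\frac{S_{t+1}}{4h}+\frac p{4h}\|x_{t+1}-y_{t+1}\|^2\le\Big(\frac1p-\frac14\Big)\delta_t+\frac{S_t}{4h}.$$

Thus the control vector moves on a time scale of $H^2$ epochs, while the flattest direction needs $\kappa/H$ epochs. The two balance at $H=\kappa^{1/3}$.

## 6 Convergence Analysis

### 6.1 Convergence Analysis of Algorithm 1

#### 6.1.1 Strongly convex objectives

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Choose $\gamma$ so that $H=\min\{\kappa^{1/3},n/16\}$, and let $p=H/(48\kappa)$. For every sequence of permutations, Algorithm 1 satisfies

$$\|x_T-x_*\|^2+\|x_T-y_T\|^2\le97\kappa\Big(1+\frac H{240\kappa}\Big)^{-T}\|x_0-x_*\|^2.$$

**Corollary 1.** In the setting of Theorem 1, the epoch complexity is

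$$T=\mathcal O\Big(\Big(\kappa^{2/3}+\frac\kappa n\Big)\log\frac\kappa\varepsilon\Big).$$

#### 6.1.2 Convex objectives

Here the stepsize increases with time.

**Theorem 2.** Suppose that Assumption 1 holds. In epoch $t$, use

$$p_t=\frac6{t+288},\qquad \gamma_t=\frac1{nL}\min\Big\{\sqrt{1+\frac t{288}},\ \frac n{16}\Big\}.$$

For every sequence of permutations and every $T\ge1$,

$$f(y_T)-f(x_*)\le\frac{2550\,L\|x_0-x_*\|^2}{T\min\{\sqrt T,n\}}.$$

### 6.2 Lower Bounds for Endpoint Rules

All lower bounds concern a constant stepsize and the cyclic order. For a given method, let $\rho_*$ be the supremum of $\limsup_T\|x_T-x_*\|^{1/T}$ over admissible problems and starting points. Its *asymptotic epoch complexity* is $1/(1-\rho_*)$, taken to be infinite if $\rho_*\ge1$.

**Theorem 3.** Let $\kappa>2000$, $n\ge1$ and $\gamma>0$. There are an admissible quadratic problem in dimension at most two and a point $x_0\ne x_*$ such that every endpoint rule satisfies

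$$\|x_T-x_*\|\ge\Big(1-\frac{2000}\kappa\Big)^T\|x_0-x_*\|\qquad\text{for all }T.$$

For large $H$, the proof builds an epoch that returns exactly to its non-optimal starting point. No endpoint rule can then leave that point.

**Corollary 2.** The best asymptotic epoch complexity of a deterministic endpoint rule is $\Theta(\kappa)$. It is attained by $y_t=x_t$ with $\gamma=1/(nL)$.

The choice $y_t=x_*$ makes the variance at the optimum vanish. It does no better, by the classical example of alternating projections onto two nearly parallel lines.

**Proposition 1.** Let $\kappa>4$, $\gamma>0$ and $4\mid n$. With $y_t=x_*$ for all $t\ge0$, some admissible quadratic problem and some $x_0\ne x_*$ give

$$\|x_T-x_*\|\ge(1-4/\kappa)^T\|x_0-x_*\|.$$

### 6.3 Lower Bound for Stationary Averaging Rules

**Theorem 4.** There is an absolute constant $K_0$ with the following property. For all $n$, $L\ge\mu>0$, $\gamma>0$ and every rule (3), there are an admissible quadratic problem in dimension at most six and a starting point such that

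$$\limsup_{T\to\infty}\|x_T-x_*\|^{1/T}\ge1-K_0\min\Big\{\kappa^{-2/3},\frac n\kappa\Big\}.$$

**Corollary 3.** The best asymptotic epoch complexity of a stationary averaging rule is

$$\Theta\Big(\kappa^{2/3}+\frac\kappa n\Big).$$

Algorithm 1 attains it.

The proof studies $C(\zeta)=\sum_{k\ge1}c_k\zeta^k$. Causality gives $C(0)=0$, and convergence forces $C(1)=1$. We construct problems on which an epoch rotates the iterate by any prescribed angle while losing only a fraction $\mathcal O(1/H)$ of its norm. To avoid resonating with them, $C$ must omit a disc at distance $\mathcal O(H^{-2})$ from the origin. Harnack's inequality then limits how quickly $C$ can pass from $0$ to $1$.

Theorem 4 also covers refreshing $y_{t+1}=\bar x_t$ by independent coin flips with a fixed probability. On quadratics the expected iterates obey (3), so the bound holds for $\mathbb E\|x_T-x_*\|$ by Jensen's inequality.

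The asymptotic bounds of Theorems 3 and 4 extend to Shuffle-Once, at the price of a large dimension. Take the direct sum of all $n!$ relabelings of the hard problem. Whichever permutation is drawn, one block is processed in the hard order.

## 7 Conclusion

With endpoint control vectors, the $\kappa^{3/2}$ bound for Cyclic SVRG improves to $\kappa$ and no further. With stationary averaging it improves to $\kappa^{2/3}+\kappa/n$ and no further. This beats gradient descent but remains polynomially slower than Nesterov acceleration.

Our lower bounds do not cover fresh random permutations, stepsize schedules, time-varying averaging rules, or rules that mix endpoints with averages. We do not claim that Theorem 2 is tight, and we have not optimized the constants.

# Appendix

## A Basic Facts

**Smooth convex functions.** If $\phi$ is convex and $L$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y)$. The map $x\mapsto x-\gamma\nabla\phi(x)$ is nonexpansive for $\gamma\le2/L$.

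**Poincaré–Miranda theorem.** Let $(\psi_1,\psi_2)$ be a continuous map from a rectangle to $\mathbb R^2$. Suppose that $\psi_1$ has opposite signs on one pair of opposite sides, and $\psi_2$ has opposite signs on the other pair. Then the map has a zero.

**Harnack's inequality.** If $\psi$ is positive and harmonic in $|\zeta|<R$, with $R>1$, then $\psi(1)\le\frac{R+1}{R-1}\psi(0)$.

**Quadratic problems.** Our hard problems are $f_j(x)=\frac12\langle x,A_jx\rangle$, with $A=\frac1n\sum_jA_j$ and $x_*=0$. They are admissible if $0\preceq A_j\preceq LI$ and $A\succeq\mu I$. In cyclic order, (2) reads

$$x_t^{j+1}=(I-\gamma A_j)x_t^j+\gamma(A_j-A)y_t.\tag{5}$$

We allow Hermitian matrices on $\mathbb C^3\cong\mathbb R^6$. With the real inner product $\operatorname{Re}x^*y$, they are symmetric operators with the same eigenvalues.

If all $A_j$ are equal, the control vector cancels from (5). This gives two bounds valid for every rule:

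- **(a)** If $\gamma\ge2/L$, the scalar problem $A_j=L$ has $|x_T|\ge|x_0|$.
- **(b)** If $H<\kappa$, the scalar problem $A_j=\mu$ has $|x_T|=(1-\gamma\mu)^{nT}|x_0|\ge(1-H/\kappa)^T|x_0|$.

## B Proof of Lemma 1

We drop the index $t$ and mark quantities at time $t+1$ with a plus sign. Let $D_j=D_{f_{\pi_j}}=D_{\tilde f_j}$ and $g^j=\nabla\tilde f_j(x^j)$, so that $x^{j+1}=x^j-\gamma g^j$. Define

$$F=\frac1n\sum_j\tilde f_j(x^j),\qquad E=\frac1n\sum_jD_j(y,x^j),\qquad G=\frac1n\sum_j\|g^j\|^2.$$

Young's inequality and the first basic fact give

$$G\le\frac2n\sum_j\|\nabla f_{\pi_j}(x^j)-\nabla f_{\pi_j}(y)\|^2+2\|\nabla f(y)\|^2\le4L(E+\delta).\tag{6}$$

The convex hull of $x^0,\dots,x^n$ has diameter at most $\gamma\sum_j\|g^j\|\le h\sqrt G$.

*The inner pass.* For every $u$,

$$\|x^{j+1}-u\|^2-\|x^j-u\|^2=2\gamma\big(\tilde f_j(u)-\tilde f_j(x^j)-D_j(u,x^j)\big)+\gamma^2\|g^j\|^2.$$

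Sum over $j$ and over $u\in\{x_*,y\}$, divide by $4h$, and use $D_j(x_*,x^j)\ge0$. This gives

$$\frac{\|x^+-x_*\|^2+\|x^+-y\|^2-S}{4h}\le f(y)-F-\frac{\delta+E}2+\frac\gamma2G.\tag{7}$$

*The control update.* For each $j$, write

$$y^+=(1-p)\Big(y+\frac p{1-p}(\bar x-x^j)\Big)+px^j.$$

Convexity of $\tilde f_j$, followed by smoothness at $y$, gives

$$\tilde f_j(y^+)\le(1-p)f(y)+p\langle\nabla f(y),\bar x-x^j\rangle+\frac{Lp^2}{2(1-p)}\|\bar x-x^j\|^2+p\tilde f_j(x^j).$$

The inner products cancel when we average over $j$. Since $p\le\frac12$,

$$\frac{\delta^+-\delta}p\le F-f(y)+Lph^2G.\tag{8}$$

Moreover, $x^+-y^+=(1-p)(x^+-y)+p(x^+-\bar x)$. By convexity of the squared norm,

$$(1+p)\|x^+-y^+\|^2\le\|x^+-y\|^2+2ph^2G.\tag{9}$$

Add (7), (8) and $\frac1{4h}$ times (9), and apply (6):

$$\frac{\delta^+-\delta}p+\frac{S^+-S}{4h}+\frac p{4h}\|x^+-y^+\|^2\le-\Big(\frac12-2\gamma L-4pH^2-2pH\Big)(\delta+E).$$

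We have $2\gamma L\le\frac18$ and $4pH^2+2pH\le\frac18$, so the right-hand side is at most $-\delta/4$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Theorem 1

Lemma 1 applies because $H\le n/16$ and $\max\{H,H^3\}\le\kappa$. With $W_t=(\frac1p-\frac14)\delta_t+\frac{S_t}{4h}$, it reads

$$W_{t+1}+\frac{\delta_{t+1}}4+\frac p{4h}\|x_{t+1}-y_{t+1}\|^2\le W_t.$$

Strong convexity gives $S_t\le3\|x_t-y_t\|^2+4\delta_t/\mu$. Since $p=h\mu/48$,

$$pW_t\le\frac{49}{48}\delta_t+\frac{3p}{4h}\|x_t-y_t\|^2\le5\Big(\frac{\delta_t}4+\frac p{4h}\|x_t-y_t\|^2\Big).$$

Hence $(1+p/5)W_{t+1}\le W_t$. Finally, $S_T\le4hW_T$ and

$$4hW_0\le(1+2H/p)\|x_0-x_*\|^2\le97\kappa\|x_0-x_*\|^2.$$

This proves the theorem, and Corollary 1 follows by taking logarithms. ∎

### C.2 Proof of Theorem 2

Lemma 1 applies in each epoch. Let $a_t=n\gamma_t/p_t$. Multiplying the lemma by $n\gamma_t$ gives

$$a_t\delta_{t+1}+\tfrac14S_{t+1}\le a_t(1-p_t/4)\delta_t+\tfrac14S_t.$$

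For $t\ge1$,

$$\frac{a_{t-1}}{a_t}\ge\Big(1-\frac1{t+288}\Big)^{3/2}\ge1-\frac{p_t}4.$$

The inequalities therefore telescope. Since $a_0\le48/L$,

$$a_{T-1}\delta_T\le a_0\delta_0+\tfrac14S_0\le25\|x_0-x_*\|^2.$$

The claim follows from $a_{T-1}\ge T\min\{\sqrt T,n\}/(102L)$. ∎

## D Analysis of Endpoint Rules

### D.1 Proof of Theorem 3

By (a) and (b), we may assume $\gamma<2/L$ and $H>2000$. Then $n>1000$, and $m=\lfloor n/5\rfloor$ satisfies $m\ge n/6$ and $\gamma Lm>333$.

We construct matrices on $\mathbb R^2$ for which the recursion

$$u^0=0,\qquad u^{j+1}=(I-\gamma A_j)u^j+e_1\tag{10}$$

ends at $u^n=0$. There are four phases.

1. Use the zero matrix for $3m$ steps. This reaches $3me_1$.
2. Use $I/(3\gamma m)\preceq LI$ for $n-5m$ steps. The point does not move.
3. Use $m$ steps to reach $-me_1$, as described below.
4. Use the zero matrix for $m$ steps. This returns to $0$.

For the third phase, let

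$$v_k=\Big(\cos\frac{k\pi}m,\ \sin\frac{k\pi}m\Big),\qquad w_k=(3m-2k)v_k,\qquad d_k=w_k+e_1-w_{k+1}.$$

For $0\le k<m$,

$$\langle w_k,d_k\rangle\ge\|w_k\|\big(\|w_k\|-1-\|w_{k+1}\|\big)\ge m,\qquad\|d_k\|^2\le(3+3\pi)^2<155.$$

At step $k$ of this phase, use

$$B_k=\frac{d_kd_k^\top}{\gamma\langle w_k,d_k\rangle}+\frac L2(I-v_kv_k^\top).$$

Then $0\preceq B_k\preceq LI$ and $\gamma B_kw_k=d_k$. So (10) maps $w_k$ to $w_{k+1}$, and $w_m=-me_1$. Since $\sum_{k<m}v_kv_k^\top=\frac m2I$, we have $A\succeq\frac{Lm}{4n}I\succeq\mu I$.

Take $x_0=-(\gamma A)^{-1}e_1$. If $x_t=y_t=x_0$, then by (5) the vectors $x_t^j-x_0$ obey (10), so $x_{t+1}=x_0$. By induction, the affine hull of the endpoints is always $\{x_0\}$. ∎

### D.2 Proof of Corollary 2

The lower bound is Theorem 3. For the upper bound, let $y_t=x_t$, $\gamma=1/(nL)$ and $g=\nabla f(x_t)$. Nonexpansiveness gives $\|x_t^j-x_t\|\le j\gamma\|g\|$. Hence $x_{t+1}=x_t-(g+e)/L$ with $\|e\|\le\|g\|/2$. By smoothness,

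$$f(x_{t+1})\le f(x_t)-\frac{\|g\|^2-\|e\|^2}{2L}\le f(x_t)-\frac3{8L}\|g\|^2.$$

By strong convexity, the optimality gap contracts by the factor $1-\frac3{4\kappa}$. ∎

### D.3 Proof of Proposition 1

By (a), assume $\gamma<2/L$. Let $v_\pm=(\pm\kappa^{-1/2},\sqrt{1-1/\kappa})$. Use $Lv_+v_+^\top$ in the first half of the epoch and $Lv_-v_-^\top$ in the second. Then $A=\operatorname{diag}(\mu,L-\mu)$, and the epoch map is

$$(I-sv_-v_-^\top)(I-sv_+v_+^\top),\qquad s=1-(1-\gamma L)^{n/2}\in(0,1].$$

It is a product of two positive semidefinite contractions, so its eigenvalues satisfy $1\ge\rho_1\ge\rho_2\ge0$. Its determinant and trace give

$$\rho_1\rho_2=(1-s)^2,\qquad(1-\rho_1)(1-\rho_2)=s^2\big(1-\langle v_+,v_-\rangle^2\big)\le4s^2/\kappa.$$

Thus $1-\rho_2\ge s$ and $1-\rho_1\le4/\kappa$. Start at an eigenvector for $\rho_1$. ∎

## E Proof of Theorem 4

### E.1 Reduction to generating functions

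By increasing $K_0$, we may assume that $\kappa$ exceeds any given absolute constant. By (a), assume $\gamma<2/L$, so that $H<2n$. If $H\le2\kappa^{1/3}$, then (b) proves the claim. We therefore assume

$$2\kappa^{1/3}<H<2n.$$

The minimum in the theorem then equals $\kappa^{-2/3}$.

Suppose that $R\in(1,2]$ and that

$$\limsup_T\|x_T\|^{1/T}\le1/R\tag{11}$$

for every admissible problem (5) in real dimension at most six and every $x_0$. It suffices to prove $R-1=\mathcal O(\kappa^{-2/3})$. All constants hidden in $\mathcal O$ are absolute.

Introduce the formal power series

$$\xi^j=(1-\zeta)\sum_{t\ge0}(x_t^j-x_0)\zeta^t,\qquad\eta=(1-\zeta)\sum_{t\ge0}(y_t-x_0)\zeta^t,\qquad C=\sum_{k\ge1}c_k\zeta^k.$$

Equations (3) and (5) become

$$\xi^{j+1}=(I-\gamma A_j)\xi^j+\gamma(A_j-A)\eta-\gamma Ax_0,\qquad\eta=C\bar\xi,\qquad\xi^0=\zeta\xi^n.\tag{12}$$

Since $\xi^0=(1-\zeta)\sum_tx_t\zeta^t-x_0$, assumption (11) makes $\xi^0$ and $\xi^n$ analytic in $|\zeta|<R$. Both equal $-x_0$ at $\zeta=1$.

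Put $N_1=H/4$. This number is large when $\kappa$ is large.

### E.2 A scalar problem

**Lemma 2.** The series $C$ converges near $0$ and extends meromorphically to $|\zeta|<R$, with $C(0)=0$ and $C(1)=1$. Moreover, there are $\bar\beta\in[N_1/9,N_1]$ and an analytic function $G_1$ on this disc such that $|G_1-\bar\beta|\le5$ and $C+1/G_1$ has no zeros.

*Proof.* Let $k=\lfloor n/2\rfloor$ and $x_0=1$. Take $A_j=0$ for $j<k$ and $A_j=\frac{Ln}{4(n-k)}$ for $j\ge k$. Then $A=L/4$, $A_j\le L/2$ and $\gamma A_j\le1$. Define

$$\alpha_0=1,\quad\alpha_{j+1}=(1-\gamma A_j)\alpha_j,\qquad\beta_0=0,\quad\beta_{j+1}=(1-\gamma A_j)\beta_j+\gamma A.$$

By (12),

$$\xi^j=\eta+\alpha_j(\xi^0-\eta)-\beta_j(\eta+1).\tag{13}$$

We have $0\le\alpha_j\le1$ and $0\le\beta_j\le N_1$. For $j\le k$, $\beta_j=N_1j/n$, so $\bar\beta\ge N_1k(k+1)/(2n^2)\ge N_1/9$. Also,

$$\alpha_n\le e^{-N_1}<\frac14,\qquad\beta_n\le N_1e^{-N_1}+\frac{n-k}n\le\frac34.$$

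Thus $B=1-\alpha_n-\beta_n$ lies in $(0,1]$.

Equation (13) gives $\xi^n=\alpha_n\xi^0+B\eta-\beta_n$. Hence $\eta$ is analytic in $|\zeta|<R$ and $\eta(1)=-1$. By (13), $\bar\xi$ is analytic as well, and $\bar\xi(1)=-1$.

Solving $\xi^0=\zeta\xi^n$ for $\xi^0$ and averaging (13) gives $\bar\xi=-G_1\eta-G_2$, where

$$G_1=\bar\beta-1+\bar\alpha-\frac{\bar\alpha B\zeta}{1-\alpha_n\zeta},\qquad G_2=\bar\beta+\frac{\bar\alpha\beta_n\zeta}{1-\alpha_n\zeta}.$$

For $|\zeta|\le2$, both functions are analytic and within $5$ of $\bar\beta$, so neither vanishes. Since $\eta(0)=0$, we have $\bar\xi(0)\ne0$. Therefore $C=\eta/\bar\xi$ has the stated extension and values. Finally,

$$C+\frac1{G_1}=-\frac{G_2}{G_1\bar\xi}$$

has no zeros. ∎

### E.3 Resonant problems

**Lemma 3.** There are absolute constants $\tau\in(0,\frac12]$ and $K\ge1$ with the following property. Let $1\le|\zeta_0|<R$, suppose that $c=C(\zeta_0)$ is finite, and let $\max\{1/\tau,4H/\kappa\}\le N\le N_1$. Then the inequalities

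$$|c|\le\tau/N,\qquad\operatorname{Re}c\le-K/N^2\tag{14}$$

cannot both hold.

*Proof.* Assume (14). The hidden constants below do not depend on $\tau$ or $K$. We will choose $\tau$ small and $K$ large. Note that $1/n\le1/(2N)\le\tau$.

*Step 1: the family.* For $|\theta|\le3\pi/2$ and $0\le\sigma\le1$, put

$$\nu=\mathrm i\theta-\sigma,\qquad\omega=e^{2\pi\mathrm i/n},\qquad w_\pm=\frac38\pm\frac\theta{4\pi}\in\Big[0,\frac34\Big].$$

Define unit vectors in $\mathbb C^3$ and matrices by

$$v_j=\Big(\frac12,\ \sqrt{w_+}\,\omega^{-j},\ \sqrt{w_-}\,\omega^j\Big),\qquad hA_j=N(I-v_jv_j^*)+\sigma I.$$

Then $0\preceq A_j\preceq\frac L2I$, and

$$hA=N\big(I-\operatorname{diag}(\tfrac14,w_+,w_-)\big)+\sigma I\succeq\frac N4I\succeq h\mu I.$$

So the problem is admissible. Write $v=v_0=v_n$. We also have

$$\|h(A_j-A)\|\le N,\qquad\|v_{j+1}-v_j\|\le\frac{2\pi}n,\qquad v_{j+1}^*v_j=1+\frac{\mathrm i\theta}n+\mathcal O(n^{-2}).$$

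*Step 2: one epoch.* Consider

$$u^{j+1}=(I-\gamma A_j)u^j+q_j/n,\tag{15}$$

where $u^0$ and all $q_j$ are $\mathcal O(1)$. The matrices $I-\gamma A_j$ are contractions, so $u^j=\mathcal O(1)$. Decompose $u^j=s_jv_j+r_j$ with $v_j^*r_j=0$. Then

$$u^{j+1}=\Big(1-\frac\sigma n\Big)s_jv_j+\Big(1-\frac{N+\sigma}n\Big)r_j+\frac{q_j}n.$$

Projecting onto $v_{j+1}$ and its orthogonal complement gives

$$s_{j+1}=e^{\nu/n}s_j+\frac{v_{j+1}^*q_j}n+\mathcal O\Big(\frac{\|r_j\|}n+\frac1{n^2}\Big),\qquad\|r_{j+1}\|\le\Big(1-\frac Nn\Big)\|r_j\|+\mathcal O\Big(\frac1n\Big).$$

Unrolling the second relation yields

$$\|r_j\|\le(1-N/n)^j\|r_0\|+\mathcal O(1/N).\tag{16}$$

In particular, $\|r_n\|$ and $\frac1n\sum_j\|r_j\|$ are $\mathcal O(1/N)$. Unrolling the first relation now yields

$$s_j=e^{\nu j/n}s_0+\frac1n\sum_{l<j}e^{\nu(j-1-l)/n}\,v_{l+1}^*q_l+\mathcal O(1/N).\tag{17}$$

*Step 3: feedback.* Take $q_j=h(A_j-A)z+b$ in (15). Then $\bar u$ is a linear function of $(u^0,b)$ plus $\Gamma z$, where $\|\Gamma\|\le N$. Impose $z=c\bar u$. Since $\|c\Gamma\|\le\tau\le\frac12$, the system has a unique solution for each $(u^0,b)$, and $\|\bar u\|\le2(\|u^0\|+\|b\|)$. Write its endpoint as

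$$u^n=P(c)u^0+M(c)b.$$

The matrices $P$ and $M$ are rational functions of $c$, regular for $|c|\le\tau/N$, and continuous in $(\theta,\sigma)$.

If $\|u^0\|,\|b\|\le1$, then $q_j=b+\mathcal O(\tau)$. Let $\varphi(\nu)=\int_0^1e^{\nu s}\,ds$. Its zeros are the nonzero integer multiples of $2\pi\mathrm i$, so $|\varphi(\nu)|$ is bounded below on our parameter rectangle. By (16) and (17),

$$P=e^\nu vv^*+\mathcal O(\tau),\qquad Me_1=\tfrac12\varphi(\nu)v+\mathcal O(\tau).\tag{18}$$

When $b=0$, the same estimates give

$$e_1^*\bar u=\tfrac12\varphi(\nu)\,v^*u^0+\mathcal O(\tau).\tag{19}$$

The matrix $e^\nu vv^*$ is normal, with eigenvalues $e^\nu,0,0$ and $|e^\nu|\ge1/e$. Integrate the resolvent of $P$ over the circle of radius $1/6$ about $e^\nu$. For small $\tau$, the resulting spectral projector is $vv^*+\mathcal O(\tau)$. So $P$ has a simple eigenvalue

$$\rho=e^\ell,\qquad\ell=\nu+\mathcal O(\tau),$$

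with $\ell$ continuous in $(\theta,\sigma)$. Its unit left and right eigenvectors can be chosen as $v+\mathcal O(\tau)$.

*Step 4: convergence excludes $\rho=1/\zeta_0$.* Run the method from $x_0=-(hA)^{-1}e_1$, which corresponds to $b=e_1$. Since $C(0)=0$, the formal series $I-C\Gamma$ is invertible, and (12) implies

$$\xi^0=\zeta\big(P(C)\xi^0+M(C)e_1\big).$$

By Lemma 2, both sides are meromorphic in $|\zeta|<R$, and they are regular at $\zeta_0$. Hence $M(c)e_1$ lies in the range of $\zeta_0^{-1}I-P(c)$.

By (18), for small $\tau$ the left eigenvector for $\rho$ is not orthogonal to $M(c)e_1$. Therefore

$$\rho\ne1/\zeta_0\qquad\text{for every }(\theta,\sigma).\tag{20}$$

*Step 5: growth when $\sigma=0$.* Let $\sigma=0$ and $b=0$, and let $u^0$ be the unit right eigenvector. Then $r_n=\rho r_0$ and $|\rho|\ge\frac12$. By (16) with $j=n$, we get $r_0=\mathcal O(1/N)$. Consequently $r_j=\mathcal O(1/N)$ for all $j$. Also $z=c\bar u=\mathcal O(1/N)$.

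Since $hA_ju^j=Nr_j$,

$$\|u^{j+1}\|^2-\|u^j\|^2\ge2\operatorname{Re}\,(u^j)^*(u^{j+1}-u^j)=\frac2n\operatorname{Re}\Big(-N\|r_j\|^2+Nr_j^*z-(u^j)^*hAz\Big).$$

Summing over $j$ gives

$$|\rho|^2-1\ge-2\operatorname{Re}(c)\,\bar u^*hA\bar u-\mathcal O(1/N)\ge\frac{K\|\bar u\|^2}{2N}-\mathcal O(1/N).$$

By (19), $\|\bar u\|$ is bounded below by a positive absolute constant. For large $K$, it follows that $|\rho|>1$.

*Step 6: tuning to resonance.* Write $1/\zeta_0=e^{\ell_0}$ with $-\log2\le\operatorname{Re}\ell_0\le0$ and $|\operatorname{Im}\ell_0|\le\pi$.

By Step 5, the real part of $\ell-\ell_0$ is positive on the side $\sigma=0$. Since $\ell=\nu+\mathcal O(\tau)$, it is negative on $\sigma=1$. For the same reason, the imaginary part is positive on $\theta=3\pi/2$ and negative on $\theta=-3\pi/2$. The Poincaré–Miranda theorem gives parameters with $\ell=\ell_0$, contradicting (20). ∎

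### E.4 Completion of the proof

Set

$$N_0=\max\Big\{\frac K\tau,\frac{4H}\kappa\Big\},\qquad d_0=\frac K{N_1^2},\qquad d_1=\frac\tau{N_0}.$$

As $\kappa\to\infty$, we have $N_1\to\infty$ and $N_0/N_1\to0$, uniformly over $H>2\kappa^{1/3}$. We may therefore assume that

$$\frac{N_0}\tau+5\le\frac{N_1}9,\qquad N_1+5\le\frac{N_1^2}K.\tag{21}$$

In particular, $N_0\le N_1$ and $d_0<d_1$. Let $\mathcal D$ be the closed disc with diameter $[-d_1,-d_0]$. We show that $C$ omits $\mathcal D$ on all of $|\zeta|<R$.

*The annulus $1\le|\zeta|<R$.* For $c\in\mathcal D$, take $N=\min\{N_1,\tau/|c|\}$. Then $N_0\le N\le N_1$ and $|c|\le\tau/N$. Since $\mathcal D$ lies in the disc with diameter $[-d_1,0]$, and $1/d_1\ge K/\tau^2$,

$$-\operatorname{Re}c\ge\max\Big\{d_0,\frac{|c|^2}{d_1}\Big\}\ge\frac K{N^2}.$$

By Lemma 3, $C$ does not take the value $c$ in the annulus.

*The unit disc.* The map $c\mapsto-1/c$ sends $\mathcal D$ onto the disc with diameter $[N_0/\tau,N_1^2/K]$. By (21) and Lemma 2, $-1/G_1(\zeta)\in\mathcal D$ for all $|\zeta|<R$.

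Fix $c\in\mathcal D$ and a circle $|\zeta|=r$, with $1\le r<R$, that passes through no pole of $C$. Consider

$$C-\Big(sc-\frac{1-s}{G_1}\Big),\qquad0\le s\le1.$$

These functions have the same poles. None vanishes on the circle, because $\mathcal D$ is convex and $C$ omits it there. By the argument principle, they all have the same number of zeros inside the circle. For $s=0$ there are none, by Lemma 2. Taking $s=1$ shows that $C$ omits $c$ inside the circle too.

*Harnack's inequality.* The function

$$\Phi(\zeta)=\frac{d_1-d_0}{2C(\zeta)+d_1+d_0},$$

extended by zero at the poles of $C$, is thus analytic in $|\zeta|<R$ and satisfies $|\Phi|<1$. Since $C(0)=0$, $C(1)=1$ and $d_1\le1$,

$$1-\Phi(0)\le\frac{2d_0}{d_1},\qquad1-\Phi(1)\ge\frac12.$$

Applying Harnack's inequality to $1-\operatorname{Re}\Phi$ and using $R\le2$ gives

$$R-1\le\frac{12d_0}{d_1}=\mathcal O\Big(\frac{N_0}{H^2}\Big)=\mathcal O\Big(\frac1{H^2}+\frac1{\kappa H}\Big)=\mathcal O(\kappa^{-2/3}).$$

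This proves Theorem 4. Together with Theorem 1, it gives Corollary 3. ∎
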